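\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\AP}{\mathcal{AP}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{Automaton Size versus Plan Optimality in Control Synthesis under Global Temporal Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far the optimality guarantees of product-automaton planners can be strengthened. Such planners find the cheapest prefix-suffix plan that closes a loop in the product with a B\"uchi automaton, and cheaper plans may satisfy the same task. We ask how large an automaton, chosen from the task alone, must be for the loss to be at most a factor $\alpha$ for every team of robots. For $\omega$-regular tasks given by $n$-state automata, the worst-case answer is $n!/(\alpha!)^{n/\alpha}$ states, up to a polynomial factor for each fixed integer $\alpha$ and up to a factor $2^{o(n)}$ for $\alpha=o(n)$. The case $\alpha=1$ closes, up to a polynomial factor, the gap between the known bounds for tight B\"uchi automata. For tasks in Linear Temporal Logic we prove exponential lower bounds. Some of them need $2^{\Omega(n)}$ states for a factor $n/10$, although the original automaton already guarantees $2n$. For the task of visiting $m$ regions infinitely often, the best factor attainable with polynomially many states is $\Theta(m/\log m)$. All bounds are unconditional.
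\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{emporal} logic lets a user assign to a team of robots a task that never ends, such as patrolling a building or meeting regularly to exchange data. The usual route from a formula of Linear Temporal Logic (LTL) to a plan has two steps. The formula is translated into a Nondeterministic B\"uchi Automaton (NBA). Then the product of this automaton with the robot models is searched for a path to an accepting state and a cycle around that state \cite{baier}. Minimizing the cost of the path and the cycle gives optimal control synthesis methods such as \cite{guo}.

Much effort has gone into the second step. Kantaros and Zavlanos \cite{kz} replace the explicit product by randomly grown trees and prove that the cost of the resulting plan converges almost surely to the optimum. Biased sampling \cite{stylus} and an extension to continuous workspaces \cite{luo} followed. The optimum in \cite{kz} is taken over plans that are projections of paths of the product, so it depends on the first step. For instance, the first case study in \cite{kz} asks for six recurring meetings and uses an NBA with eight states. The standard small NBA for recurring meetings waits for them in a fixed order. If the cheapest route holds them in another order, that route must be travelled several times before the NBA closes a loop. No sampling rule can remove a loss of this kind. A larger NBA can, but each iteration of the algorithms in \cite{kz,stylus} loops over all states of the NBA.

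In this paper we measure that trade-off. We call an NBA \emph{$\alpha$-optimal} if, for every team, the best plan in the product costs at most $\alpha$ times as much as the best prefix-suffix plan that satisfies the task. Every NBA with $n$ states is $2n$-optimal. Let
\begin{equation}
\Phi(n,\alpha)=\frac{n!}{(\alpha!)^{n/\alpha}}.
\end{equation}
For each integer $1\le\alpha\le n$, we convert any $n$-state NBA into an equivalent $\alpha$-optimal one with $O(n^4e^{4\alpha}\Phi(n,\alpha))$ states. Conversely, if $n$ has no prime factor up to $\alpha$, we give a task with an $(n+1)$-state deterministic automaton for which $\Phi(n,\alpha)/2$ states are necessary. Thus, in the worst case, any constant factor still requires $n^{(1-o(1))n}$ states.

That task is $\omega$-regular and relies on modular counting, which LTL cannot express. We therefore study two families of LTL tasks separately. For $m$ recurring visits, the pattern behind the first case study of \cite{kz}, the smallest $\alpha$-optimal NBA has between $2^{(m-2)/(2\alpha)}$ and $\alpha2^{\lceil m/\alpha\rceil}+1$ states when $\alpha\le m$. The second family has NBAs with $n$ states, yet needs $2^{\Omega(n)}$ states for every $\alpha\le n/10$. So no subexponential enlargement of the NBA improves the factor $2n$ by more than a constant on all LTL tasks.

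The closest earlier work concerns \emph{tight} automata, which Schuppan and Biere \cite{sb} studied in order to obtain shortest counterexamples in model checking. Tightness corresponds to the case $\alpha=1$. They build tight automata of size exponential in the length of an LTL formula, and Schuppan \cite{schuppan} tightens arbitrary NBAs. The best bounds we know of are due to Jankola and Strej\v{c}ek \cite{js}: an $n$-state NBA has a tight equivalent with $O(n!\,n^3)$ states, and on the order of $(\frac{n-1}{2})!$ states may be necessary. We raise the lower bound to $(n-1)!$, already for deterministic automata over three letters. We know of no earlier size-versus-ratio trade-off for $\alpha>1$. Shortest accepted words were studied by Kupferman and Sheinvald-Faragy \cite{ks}, and Ehlers \cite{ehlers} proved that their length is NP-hard to approximate. Such hardness restricts the running time of a translation, whereas our bounds hold however long the translation takes.

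Several of our tools are borrowed. Simulating many passes around a cycle in parallel is the idea behind \cite{schuppan,js}, and ranks are familiar from complementation \cite{kv}. Letting the input apply arbitrary permutations follows the full automata technique \cite{yan}. Raz and Spieker \cite{rs} studied rectangle covers for pairs of permutations whose product is a single cycle. The main new step here is a potential argument along a long product of permutations. It shows that every $\alpha$-optimal automaton for our task must maintain a ranking with at most $\alpha$ elements of each rank.

Sections \ref{sec:prel} and \ref{sec:problem} fix notation and state the problem. Section \ref{sec:constr} gives the construction, and Section \ref{sec:corr} proves that it is correct and nearly as small as possible. Section \ref{sec:ltl} treats LTL tasks. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prel}
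We use LTL over a set $\AP$ of atomic propositions, with the operators next $\bigcirc$, eventually $\lozenge$ and always $\square$; see \cite{baier}. A formula defines a set of infinite words over $\Sigma=2^{\AP}$. A language $\Lang$ defined in this way cannot count \cite{dg}: there is $k\ge1$ such that, for all finite words $x,y$ and all infinite words $z$,
\begin{equation}\label{eq:aper}
xy^kz\in\Lang\iff xy^{j}z\in\Lang\qquad\text{for all }j\ge k.
\end{equation}

\begin{definition}[NBA]
An NBA $B=(\Q_B,\Q_B^0,\Sigma,\rightarrow_B,\Q_B^F)$ has a finite set of states $\Q_B$, initial states $\Q_B^0$, accepting states $\Q_B^F$, and transitions labelled by letters of $\Sigma$. Its language $\Lang_B$ consists of the labels of the infinite paths that start in $\Q_B^0$ and visit $\Q_B^F$ infinitely often.
\end{definition}

A \emph{task} is the language of some NBA, and an \emph{LTL task} is one defined by a formula. A finite word \emph{reaches} $q$ if it labels a path from $\Q_B^0$ to $q$. An \emph{accepting loop} at $q$ is a nonempty path from $q$ to $q$ that visits $\Q_B^F$. An NBA is \emph{tight} \cite{sb,js} if every word $uv^\omega\in\Lang_B$ has an accepting run made of a stem and a repeated loop whose total length is at most $|u|+|v|$.

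Throughout, $\alpha$ is a positive integer. The quantity $(k!)^{1/k}$ is nondecreasing in $k$ and lies in $[k/e,k]$. Hence $\Phi(n,\alpha)\ge1$ for $\alpha\le n$, and
\begin{equation}\label{eq:phi}
\bigl(n/(e\alpha)\bigr)^n\le\Phi(n,\alpha)\le(en/\alpha)^n.
\end{equation}

\section{Problem Formulation}\label{sec:problem}
We adopt the model of \cite{kz}. There are $N$ robots and $W$ regions $\ell_1,\dots,\ell_W$. The set $\AP$ consists of the propositions $\pi_i^{\ell_j}$, meaning that robot $i$ is in region $\ell_j$.

\begin{definition}[Team]
A team assigns to each robot an initial region and a directed graph on the regions with nonnegative edge weights. Its Product Transition System (PTS) has one state for each placement of the robots, labelled by the propositions true in that placement. In a transition every robot follows one edge, and the weights of these edges are added.
\end{definition}

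A \emph{plan} $\tau=\tau^{\rm pre}[\tau^{\rm suf}]^\omega$ consists of a possibly empty path $\tau^{\rm pre}$ from the initial state of the PTS and a nonempty closed walk $\tau^{\rm suf}$ at its endpoint. Its cost $J(\tau)$ is the weight of $\tau^{\rm pre}$ plus the weight of $\tau^{\rm suf}$. Each transition reads the label of the state it leaves, so the two parts spell words $u$ and $v$. The plan satisfies a task $\Lang$ if $uv^\omega\in\Lang$.

The plan is \emph{visible} to $B$ if $u$ reaches a state $f\in\Q_B^F$ and $v$ labels a path from $f$ to $f$. The visible plans are exactly the projections of the prefix-suffix pairs in the product of the PTS with $B$. Let $J_B$ be the least cost of a visible plan, and let $J^*$ be the least cost of a plan that satisfies $\Lang_B$. The algorithm of \cite{kz} converges to $J_B$, and $J_B\ge J^*$.

\begin{definition}[$\alpha$-optimal NBA]
An NBA $B$ is $\alpha$-optimal if $J_B\le\alpha J^*$ for every team over $\AP$ that can satisfy $\Lang_B$.
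\end{definition}

As in \cite{kz}, the NBA is chosen from the task alone. This restriction is essential, because a translation that is shown the team could simply add an optimal plan to the automaton.

\begin{problem}\label{pr}
Determine the least number $S(n,\alpha)$ such that, for all $N$ and $W$, every NBA with at most $n$ states has an equivalent $\alpha$-optimal NBA with at most $S(n,\alpha)$ states.
\end{problem}

\subsection{From Costs to Words}
The first lemma gives the guarantee that comes for free, and a way to improve it.

\begin{lem}[Sufficient conditions]\label{lem:suff}
(i) Every NBA with $n$ states is $2n$-optimal. (ii) Suppose that, whenever $uv^\omega\in\Lang_B$, the word $u$ reaches an accepting state at which $v^\alpha$ labels a loop. Then $B$ is $\alpha$-optimal.
\end{lem}

A team \emph{realizes} a word $v$ if the reachable part of its PTS is a simple cycle with unit weights that spells $v$ from the initial state.

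\begin{lem}[Necessary condition]\label{lem:nec}
Let $B$ be $\alpha$-optimal, let $v^\omega\in\Lang_B$, and suppose that some team realizes $v$. Then there are integers $a\ge0$ and $b\ge1$ with $a+b\le\alpha$, and a state $q$, such that $v^a$ reaches $q$ and $v^b$ labels an accepting loop at $q$.
\end{lem}

\section{Construction of Near-Optimal Automata}\label{sec:constr}
Fix an NBA $B$ with $n$ states and let $\alpha\le n$. A run of $B$ on $v^\omega$ may need $n$ copies of $v$ to close a loop. The new automaton follows all these passes at once. For each pass it stores how far away the next accepting visit is, rounded to units of $\alpha$ passes.

\subsection{Construction of the States}
\begin{definition}[Regular ranking]
A ranking is a partial function $r:\Q_B\to\{0,\dots,n\}$. It is regular if there is $h\in\{0,\dots,n\}$ such that no value of $r$ exceeds $h$, and all but at most three of the numbers $0,\dots,h$ are taken exactly $\alpha$ times. The set of regular rankings is denoted by $\mathcal R$.
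\end{definition}

The automaton $B_\alpha$ contains a copy of $B$, including its initial and accepting states. It also has the states $(r,\delta)$ with $r\in\mathcal R$ and $\delta\in\{0,1\}$. Every state $(r,1)$ is accepting, and it is initial if $\dom r$ meets $\Q_B^0$.

\subsection{Construction of the Transitions}
Besides the transitions of $B$, there are two kinds of transitions on a letter $\sigma$.
\begin{enumerate}
\item There is a transition from $q\in\Q_B$ to $(r,1)$ if $q\xrightarrow{\sigma}_Bp$ for some $p\in\dom r$.
\item There is a transition from $(r,\delta)$ to $(r',\delta')$ if every $p\in\dom r$ has a successor $p'\in\dom r'$ with $p\xrightarrow{\sigma}_Bp'$ and
\begin{equation}\label{eq:rule}
p'\in\Q_B^F\quad\text{or}\quad r'(p')\le r(p)-\delta'.
\end{equation}
\end{enumerate}

\subsection{Complexity Analysis}
\begin{prop}[Size of $B_\alpha$]\label{prop:size}
The automaton $B_\alpha$ has at most $3(n+2)^4e^{4\alpha}\Phi(n,\alpha)$ states.
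\end{prop}
\begin{proof}
There are at most $(n+2)^4$ ways to choose $h$ and the exceptional values. Fix a choice with $k$ non-exceptional values, and put $d=n-k\alpha\ge0$ and $x=(\alpha!)^{1/\alpha}\le\alpha$. Exactly $d$ states receive an exceptional value or no value, so each of them has at most four options. The number of rankings for this choice is therefore at most
\[
\frac{n!\,4^d}{(\alpha!)^k\,d!}=\frac{n!}{x^n}\cdot\frac{(4x)^d}{d!}\le\Phi(n,\alpha)\,e^{4\alpha}.
\]
Finally, $B_\alpha$ has $n+2|\mathcal R|$ states and $\Phi(n,\alpha)\ge1$.
\end{proof}

\section{Correctness and Optimality}\label{sec:corr}
We first verify the construction and then show that it cannot be made much smaller.

\begin{lem}[Periodic rankings]\label{lem:periodic}
Suppose that $B$ accepts $v^\omega$ when started in $q$. Then there is $r\in\mathcal R$ with $q\in\dom r$ such that $v^\alpha$ labels a loop of $B_\alpha$ at $(r,1)$.
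\end{lem}

\begin{theorem}[Correctness]\label{thm:upper}
The automaton $B_\alpha$ is equivalent to $B$ and is $\alpha$-optimal. Moreover, $B_1$ is tight.
\end{theorem}
\begin{proof}
Since $B_\alpha$ contains $B$, it accepts all of $\Lang_B$. Conversely, consider an accepting run that uses the new states. Its first ranking has in its domain a state of $B$ reached by the word read so far. From this state, follow successors as in \eqref{eq:rule} to obtain a run of $B$. If this run visited $\Q_B^F$ only finitely often, its rank would eventually never increase, and it would decrease at each of the infinitely many later steps with $\delta'=1$. This is impossible, so the word belongs to $\Lang_B$.

Now let $uv^\omega\in\Lang_B$, and let $q$ be the state of an accepting run of $B$ after $u$. Take $r$ from Lemma \ref{lem:periodic}. Then $u$ reaches the accepting state $(r,1)$, at which $v^\alpha$ labels a loop. Lemma \ref{lem:suff}(ii) gives $\alpha$-optimality. For $\alpha=1$, the same run proves tightness.
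\end{proof}

For the lower bound we define a task $\Lang_n$, where $n\ge2$. Some letters of the alphabet carry one of three colors: \emph{swap}, \emph{turn} and \emph{check}. A token starts at position $0\in\Z_n$. A swap letter exchanges positions $0$ and $1$, a turn letter maps $x$ to $x+1$, and a check letter leaves the token in place. A check \emph{succeeds} if the token is at $0$. The task $\Lang_n$ consists of the infinite words of colored letters with infinitely many successful checks. It has a deterministic automaton with $n+1$ states: the positions, and an accepting copy of $0$ that is entered on a successful check.

The sequence $\text{turn}^{n-i}\,\text{swap}\,\text{turn}^{i}$ exchanges $i$ and $i+1$. Hence every permutation $g\in\mathfrak S_n$ of $\Z_n$ is induced by a sequence $w(g)$ of fewer than $n^3$ swaps and turns. Let $M\ge n^2$. Given $\mathbf g=(g_1,\dots,g_M)\in\mathfrak S_n^M$, choose $g_{M+1}$ so that applying $g_1,\dots,g_{M+1}$ in this order maps each $x$ to $x+1$. Let $v_{\mathbf g}$ be any word with color sequence
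\[
w(g_1)\cdots w(g_M)\,w(g_{M+1})\,\text{check}.
\]
Each copy of $v_{\mathbf g}$ advances the token by one, so $v_{\mathbf g}^\omega\in\Lang_n$.

Let $B'$ be any NBA for $\Lang_n$. For states $p,p'$ of $B'$, let $A(p,p')$ be the set of permutations induced by the words of swap and turn letters that label a path from $p$ to $p'$.

\begin{lem}[Forced rankings]\label{lem:forced}
Let $n\ge2$ have no prime factor less than or equal to $\alpha$. Suppose that $v_{\mathbf g}^a$ reaches a state $q_0$ of $B'$ and that $v_{\mathbf g}^b$ labels an accepting loop at $q_0$, where $a\ge0$ and $1\le b\le\alpha$. For $1\le i\le M$, let $q_i$ be the state of this loop after its initial part with colors $w(g_1)\cdots w(g_i)$. Then
\[
|A(q_{i-1},q_i)|\le(\alpha!)^{n/\alpha}
\]
for at least $M-n^2$ indices $i$.
\end{lem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n\ge2$ have no prime factor less than or equal to $\alpha$. There is an $\omega$-regular task for one robot and $O(n^7)$ regions that has a deterministic B\"uchi automaton with $n+1$ states, and for which every $\alpha$-optimal NBA has at least $\Phi(n,\alpha)/2$ states.
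\end{theorem}
\begin{proof}
Take $M=n^4$ and $(M+1)n^3$ regions of each color. Give the letter $\{\pi_1^{\ell_j}\}$ the color of $\ell_j$, and consider $\Lang_n$. Each $v_{\mathbf g}$ can be spelled with pairwise distinct regions. It is then realized by the robot whose graph is the directed cycle through these regions.

Let $B'$ be an $\alpha$-optimal NBA for $\Lang_n$ with $s$ states, and write $\Phi=\Phi(n,\alpha)$. By Lemmas \ref{lem:nec} and \ref{lem:forced}, every $\mathbf g\in\mathfrak S_n^M$ lies in a set
\[
A(q_0,q_1)\times\dots\times A(q_{M-1},q_M)
\]
with at most $(n!)^M\Phi^{-(M-n^2)}$ elements. Such a set is determined by $q_0,\dots,q_M$, so at most $s^{M+1}$ of them occur. Since they cover $\mathfrak S_n^M$,
\begin{equation}\label{eq:cover}
s\ge\Phi^{(M-n^2)/(M+1)}=\Phi\cdot\Phi^{-(n^2+1)/(M+1)}.
\end{equation}
Now $\log_2\Phi\le\log_2n!\le n(n-1)/2$ and $(n^2+1)n(n-1)/2\le M+1$. Thus the last factor is at least $1/2$.
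\end{proof}

The two bounds together answer Problem \ref{pr}.

\begin{cor}[Size versus optimality]\label{cor:main}
As $n\to\infty$,
\begin{align*}
S(n,\alpha)&=n^{\pm O(1)}\,\Phi(n,\alpha)&&\text{for fixed }\alpha,\\
S(n,\alpha)&=2^{\pm o(n)}\,\Phi(n,\alpha)&&\text{for }\alpha=o(n).
\end{align*}
In both cases $\log S(n,\alpha)=(1+o(1))\,n\log(n/\alpha)$.
\end{cor}
\begin{proof}
The upper bounds follow from Proposition \ref{prop:size} and Theorem \ref{thm:upper}, after padding the NBA to $n$ states. If $2\le k<n$ and $k$ has no prime factor up to $\alpha$, Theorem \ref{thm:lower} gives
\[
S(n,\alpha)\ge\tfrac12\Phi(k,\alpha)\ge\tfrac12n^{-(n-k)}\Phi(n,\alpha).
\]
For fixed $\alpha$, take $k\equiv1\pmod{\alpha!}$ with $n-k\le\alpha!$. For $\alpha=o(n)$, take the largest prime $k<n$. The interval $[x-x^{0.525},x]$ contains a prime for all large $x$ \cite{bhp}, so $k>\alpha$ and $n^{n-k}=2^{o(n)}$. The last assertion follows from \eqref{eq:phi}.
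\end{proof}

\begin{cor}[Tight automata]
For every $n\ge2$ there is a deterministic B\"uchi automaton with $n+1$ states over three letters such that every equivalent tight NBA has at least $n!$ states.
\end{cor}
\begin{proof}
Take $\Lang_n$ over the three colors themselves. The word $v_{\mathbf g}$ has exactly one check, so every eventual period of $v_{\mathbf g}^\omega$ is a multiple of $|v_{\mathbf g}|$. A tight NBA thus accepts $v_{\mathbf g}^\omega$ with an empty stem and a loop labelled $v_{\mathbf g}$. Lemma \ref{lem:forced} applies with $\alpha=1$, and the covering argument gives \eqref{eq:cover} for every $M\ge n^2$. Let $M\to\infty$.
\end{proof}

\section{Case Studies with LTL Tasks}\label{sec:ltl}
The first case study has a gradual trade-off between size and optimality. In the second, exponential size is needed even for a factor that is linear in the size of the given NBA.

\subsection{Case Study I: Recurring Goals}
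Apart from one initial ordering constraint, the intermittent connectivity task in \cite{kz} has the form $\bigwedge_{j=1}^m\square\lozenge\xi_j$, where the Boolean formulas $\xi_j$ describe meetings. Every task of this form has an NBA with $m+1$ states, which waits for the goals in turn.

\begin{theorem}[Recurring goals]\label{thm:rec}
Let $m\ge2$ and $\alpha\le m$.

(i) For any Boolean goals $\xi_j$, the task $\bigwedge_{j=1}^m\square\lozenge\xi_j$ has an $\alpha$-optimal NBA with at most $\alpha2^{\lceil m/\alpha\rceil}+1$ states.

(ii) For one robot and $m$ regions, every $\alpha$-optimal NBA for $\phi_m=\bigwedge_{j=1}^m\square\lozenge\pi_1^{\ell_j}$ has at least $2^{(m-2)/(2\alpha)}$ states. This holds even if the guarantee is required only when the regions are points on a line, all moves and waiting are allowed, and cost is distance.
\end{theorem}
\begin{proof}
(i) Split the goals into nonempty groups $G_1,\dots,G_\alpha$ of size at most $\lceil m/\alpha\rceil$. The states are the pairs $(j,X)$ with $X\subsetneq G_j$, and two initial states $w$ and $f$. Only $f$ is accepting. On any letter, $w$ may move to $w$ or $f$. The state $(j,X)$ adds to $X$ the goals of $G_j$ that the current letter satisfies. If this completes $G_j$, it moves instead to $(j+1,\emptyset)$ or, when $j=\alpha$, to either of $w$ and $f$. The state $f$ has the same outgoing transitions as $(1,\emptyset)$.

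All goals are met between two visits to $f$, and every word that satisfies the task has a run returning to $f$ infinitely often. So the language is correct. If $uv^\omega$ satisfies the task, then $v$ meets every goal. Starting from $f$, the group $G_j$ is then complete by the end of the $j$-th copy of $v$. After $G_\alpha$ the run can wait in $w$, so $v^\alpha$ labels a loop at $f$. Every $u$ reaches $f$, and Lemma \ref{lem:suff}(ii) applies.

(ii) Let the NBA have $s$ states. A one-state NBA for $\phi_m$ would accept $\{\pi_1^{\ell_1}\}^\omega$, so $s\ge2$. Put $\epsilon=1/(4\alpha)$. For each of the $2^{m-1}-1$ partitions of the regions into two nonempty \emph{rooms}, place the regions of one room at distinct points of $[-\epsilon,0]$ and those of the other at distinct points of $[1,1+\epsilon]$. A closed sweep of all points shows that $J^*\le2+4\epsilon$. Hence some visible plan costs at most $2\alpha+1$.

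The suffix of this plan visits both rooms, so it changes rooms $2k$ times with $1\le k\le\alpha$. Its accepting loop in the NBA splits cyclically into $2k$ segments that read letters from the two rooms alternately. Number the segments so that the first one visits an accepting state. The sequence of their starting states is the \emph{signature} of the partition.

Suppose that two partitions have the same signature. Let $A$ and $A'$ be the rooms read by their first segments. These sets differ, and by symmetry we may assume that some $\ell_j$ lies in $A\setminus A'$. Join the odd segments of the second loop, which read only regions in $A'$, to the even segments of the first, which read only regions outside $A$. The result is a reachable accepting loop that never reads $\pi_1^{\ell_j}$, a contradiction. Therefore the signatures are distinct, and
\[
2^{m-1}\le1+\sum_{k=1}^{\alpha}s^{2k}\le2s^{2\alpha}.\qedhere
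\]
\end{proof}

By (ii), an NBA for $\phi_m$ with $m^{O(1)}$ states can only be $\alpha$-optimal for $\alpha=\Omega(m/\log m)$. By (i), the factor $\lceil m/\log_2m\rceil$ is attained with $O(m^2)$ states.

\subsection{Case Study II: A Rotating Duty}
Let $c$ be a prime. Consider $c$ robots, indexed by $\Z_c$, and two regions. Write $p_i=\pi_i^{\ell_1}$. In a word $\sigma_0\sigma_1\cdots$, robot $i$ \emph{switches at time} $t\ge1$ if $p_i$ has different values in $\sigma_{t-1}$ and $\sigma_t$. Let
\[
E=\{xc+y(c+1):x,y\text{ nonnegative integers}\}.
\]
For $0\le j<c$, the number $kc+j$ lies in $E$ exactly when $j\le k$. In particular, $E$ contains every $t\ge c^2$. Such sets are the classical source of long transients in unary automata \cite{chrobak}.

The task $\psi_c$ requires at least one of the following: (a) for every $t\ge1$, robot $t\bmod c$ does not switch at time $t$; (b) some robot switches at a time in $E$. Condition (a) alone counts modulo $c$. However, any switch at a time $t\ge c^2$ satisfies (b), so (a) matters only for $t<c^2$. With $\chi_i=\neg(p_i\leftrightarrow\bigcirc p_i)$ and $\chi=\bigvee_i\chi_i$, the task is thus given by the following LTL formula of polynomial length:
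\begin{align*}
\psi_c={}&\Bigl(\bigwedge_{1\le t<c^2}\bigcirc^{t-1}\neg\chi_{t\bmod c}\Bigr)\\
&\vee\Bigl(\bigvee_{t\in E,\ 1\le t<c^2}\bigcirc^{t-1}\chi\Bigr)\vee\bigcirc^{c^2-1}\lozenge\chi .
\end{align*}

\begin{theorem}[Linear loss for an LTL task]\label{thm:duty}
For every prime $c$, the task $\psi_c$ has an NBA with $5c+3$ states. If $\alpha<c$, every $\alpha$-optimal NBA for $\psi_c$ has at least $2^{c-\alpha-1}$ states.
\end{theorem}
\begin{proof}
The NBA is a disjoint union of two automata. The one for (a) has an initial state and $2c$ accepting states. After $t\ge1$ letters it stores $i=t\bmod c$ and the last value of $p_i$, and it blocks if the next letter changes that value.

The one for (b) has counter states $0,\dots,c$, of which $0$ is initial. On every letter it has the transitions $j\to j+1$ for $j<c$, as well as $c-1\to0$ and $c\to0$. It can be in state $0$ after $t$ letters exactly when $t\in E$. Instead of entering $0$, it may choose a robot $i$ and store $i$ with the value of $p_i$ just read, which takes $2c$ states. It then moves to an accepting sink if the next letter changes that value, and blocks otherwise. The total is $(2c+1)+(c+1)+2c+1=5c+3$.

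Now take an $\alpha$-optimal NBA for $\psi_c$. Let $z$ be the label of any of the $2^c$ placements. The word $z^\omega$ satisfies (a). The one-letter word $z$ is realized by the team that starts in this placement and has only self-loops, each of weight $1/c$. Lemma \ref{lem:nec} gives numbers $a,b$ and a state $q(z)$.

Suppose that $q(z)=q(z')$, and fix $i$ with $\alpha<i<c$. Let $a,b$ be the numbers for $z$. Since $b$ is invertible modulo $c$, there is $j\in\{1,\dots,c\}$ such that $t=a+jb\equiv i\pmod c$. We have $1\le t\le c\alpha$, so $\lfloor t/c\rfloor\le\alpha<i$ and $t\notin E$. The word $z^t$ reaches $q(z')$, so $z^t(z')^\omega$ is accepted. This word can have switches only at time $t$, and hence it violates (b). It must satisfy (a), which means that $z$ and $z'$ agree on $p_i$. Thus $q(z)$ determines the positions of $c-\alpha-1$ robots, and it takes at least $2^{c-\alpha-1}$ values.
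\end{proof}

Choose $c$ as the largest prime with $5c+3\le n$. This gives LTL tasks with at most $n$ NBA states that need $2^{(1/10-o(1))n}$ states for every $\alpha\le n/10$. If also $\alpha=\Omega(n)$, then Proposition \ref{prop:size} and \eqref{eq:phi} give an upper bound $2^{O(n)}$. In that range the worst-case size for LTL tasks is therefore $2^{\Theta(n)}$.

\subsection{Comparison with General $\omega$-Regular Tasks}
The cost function of \cite{stylus} allows the user to charge only the suffix. For that cost, LTL tasks are provably easier than general ones.

\begin{prop}[Suffix cost]\label{prop:suffix}
Let $B$ be an $n$-state NBA for an LTL task. If only the suffix is charged, then $B$ has an equivalent $1$-optimal NBA with at most $2^{n+1}$ states.
\end{prop}
\begin{proof}
For $X\subseteq\Q_B$, let $\Lang(X)$ be the language of $B$ with initial set $X$. The new automaton first runs the subset construction, with no accepting states. Instead of entering a set $X$, it may start a second phase in any nonempty set $Y$ with $\Lang(Y)\subseteq\Lang(X)$. In the second phase it moves from $Y$ to $Y'$ on $\sigma$ if some bijection from $Y$ to $Y'$ consists of $\sigma$-transitions of $B$. Here a set is accepting if it meets $\Q_B^F$. The second phase of an accepting run splits into $|Y|$ runs of $B$, one of which is accepting. Hence only words of $\Lang_B$ are accepted.

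Let a plan spell $u,v$ with $uv^\omega\in\Lang_B$. Consider the graph of pairs consisting of a state of $B$ and a position in the cyclic word $v$. It has a simple cycle through an accepting state that is reachable after $u$. Let $Y_i$ be the set of states at position $i$ of this cycle. These sets form an accepting loop of the second phase with label $v$.

Each state in $Y_0$ is reached by $uv^j$ for arbitrarily large $j$. By \eqref{eq:aper}, we get $\Lang(Y_0)\subseteq\Lang(X)$, where $X$ is the set reached by $uv^k$. So $uv^k$ reaches $Y_0$. Extending the prefix to an accepting $Y_i$ gives a visible plan whose suffix is a rotation of the original one, with the same cost. The same argument shows that every ultimately periodic word of $\Lang_B$ is accepted. Two $\omega$-regular languages with the same ultimately periodic words are equal, which proves equivalence.
\end{proof}

\begin{rem}
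When only the suffix is charged, the proof of Lemma \ref{lem:nec} still gives $b\le\alpha$, which is all that Lemma \ref{lem:forced} needs. The proof of Theorem \ref{thm:rec}(ii) also uses only the suffix. Under this cost, exact optimality therefore takes $2^{\Theta(n)}$ states in the worst case for LTL tasks, and $n!\,n^{\pm O(1)}$ states for $\omega$-regular tasks.
\end{rem}

\section{Conclusion}
We bounded the size of the automaton that turns optimality in the product into a guarantee for the task itself. For $\omega$-regular tasks and $\alpha=o(n)$, the worst-case size is $n!/(\alpha!)^{n/\alpha}$ up to a subexponential factor. For LTL tasks, exponential size can be necessary even for a factor $n/10$. These bounds apply to any planner that builds its whole automaton from the task alone, whatever search it then performs. They do not exclude methods that adapt the automaton to the team or generate only part of it. One gap remains: for LTL tasks with the full prefix-suffix cost and $\alpha=o(n)$, we have only shown that the worst-case size lies between $2^{\Omega(n)}$ and $2^{O(n\log(n/\alpha))}$.

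\appendices
\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{lem:suff}}
Take a plan of cost $J^*$ that spells $u,v$.

(i) View the plan as a lasso with $|u|+|v|$ positions, and form its product with $B$. Since $uv^\omega\in\Lang_B$, some reachable node with an accepting state lies on a cycle. Choose a simple path to this node and a simple cycle through it. Each of the two uses every transition of the lasso at most $n$ times. Their projections form a visible plan of cost at most $2nJ^*$.

(ii) Keep the prefix and repeat the suffix $\alpha$ times. The new plan is visible and costs at most $\alpha J^*$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:nec}}
For the team that realizes $v$ we have $J^*\le|v|$. So some visible plan has a prefix with $k$ transitions and a suffix with $b|v|$ transitions, where $b\ge1$ and $k+b|v|\le\alpha|v|$. From time $k$ on, the corresponding run of $B$ has period $b|v|$ and visits an accepting state in each period. Put $a=\lceil k/|v|\rceil\le\alpha-b$, and let $q$ be the state at time $a|v|$.\hfill$\square$

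\subsection{Proof of Lemma \ref{lem:periodic}}
Write $v=v_0\cdots v_{\lambda-1}$. Consider the graph on $\Q_B\times\Z_\lambda$ with an edge from $(p,i)$ to $(p',i+1)$ whenever $p\xrightarrow{v_i}_Bp'$. From $(q,0)$ one can reach a simple cycle through a node $\nu$ whose state is accepting. Take this cycle together with a shortest path to it. The resulting lasso has $T\le n\lambda$ distinct nodes, of which $C$ lie on the cycle.

For a node on the cycle, let $d\in\{1,\dots,C\}$ be the number of steps to the next visit to $\nu$. For a node off the cycle, let $d\in\{C+1,\dots,T\}$ be $C$ plus the number of steps to the cycle. Every edge of the lasso either enters $\nu$ or decreases $d$ by at least one. For $0\le t<\alpha\lambda$, define
\[
r_t(p)=\left\lfloor\frac{t+d(p,\,t\bmod\lambda)}{\alpha\lambda}\right\rfloor
\]
for those $p$ for which $(p,t\bmod\lambda)$ lies on the lasso. In particular, $q\in\dom r_0$.

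Consider an edge of the lasso from $(p,t\bmod\lambda)$ to a node other than $\nu$, with state $p'$. If $t+1<\alpha\lambda$, the numerator does not increase, so $r_{t+1}(p')\le r_t(p)$. If $t+1=\alpha\lambda$, resetting time to $0$ lowers the numerator by at least $\alpha\lambda$, so $r_0(p')\le r_t(p)-1$. Hence the sequence
\[
(r_0,1),\ (r_1,0),\ \dots,\ (r_{\alpha\lambda-1},0),\ (r_0,1)
\]
satisfies \eqref{eq:rule} along $v^\alpha$.

It remains to show that each $r_t$ is regular. A state has rank $j$ exactly when its value of $d$ lies in
\[
I_j=\{j\alpha\lambda-t,\dots,(j+1)\alpha\lambda-t-1\}.
\]
At a fixed position, the values of $d$ on the cycle form a full residue class modulo $\lambda$ within $[1,C]$. Those off the cycle form a full residue class within $[C+1,T]$. Thus rank $j$ is taken exactly $\alpha$ times if $I_j$ is contained in one of these two intervals.

Let $h$ satisfy $T\in I_h$. No rank exceeds $h$, and $h<1+n/\alpha$, so $h\le n$. Among $I_0,\dots,I_h$, containment can fail only for $I_0$, for $I_h$, and for a set containing both $C$ and $C+1$. There are therefore at most three exceptions.\hfill$\square$

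\subsection{Proof of Lemma \ref{lem:forced}}
The loop consists of $M$ pieces, the $i$-th from $q_{i-1}$ to $q_i$, followed by a last piece from $q_M$ to $q_0$. The label $y$ of the last piece contains all $b$ checks. Choose $i^*\in\{1,\dots,M\}$ so that piece $i^*$ or the last piece visits an accepting state. Put $A_{i^*}=\{g_{i^*}\}$, and $A_i=A(q_{i-1},q_i)$ for $i\ne i^*$. In every case $g_i\in A_i$.

Define a directed graph $H$ on $\{0,\dots,M\}\times\Z_n$. It has an edge from $(i-1,x)$ to $(i,g(x))$ for each $g\in A_i$. It has a \emph{return edge} from $(M,x)$ to $(0,x')$ if $y$ takes the token from $x$ to $x'$ without a successful check. Each check in $y$ succeeds for exactly one starting position. So at least one and at most $b$ of the nodes $(M,x)$ lack a return edge.

\emph{Step 1: $H$ is acyclic.} A cycle would pass through some node $(0,x)$. Starting there, replace each edge into a layer $i\ge1$ by a path of $B'$ from $q_{i-1}$ to $q_i$ that reads only swaps and turns and induces the permutation used by that edge. For $i=i^*$, use the original piece. Replace each return edge by the last piece. We obtain an accepting loop at $q_0$ whose label $z$ takes the token from $x$ back to $x$ without a successful check.

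Since $b\le\alpha$, we have $\gcd(b,n)=1$. Hence $a+kb\equiv x\pmod n$ for some $k\ge0$. The word $v_{\mathbf g}^{a+kb}$ reaches $q_0$ and leaves the token at $x$. Thus $B'$ accepts $v_{\mathbf g}^{a+kb}z^\omega$, which has only finitely many successful checks. This is a contradiction.

\emph{Step 2: ranks with small level sets.} Let $\rho_i(x)$ be the largest number of return edges on a path of $H$ that starts at $(i,x)$. There are at most $n-1$ return edges, so Step 1 gives $0\le\rho_i(x)\le n-1$.

Keep only the return edges and the edges given by $g_1,\dots,g_M$. This spanning subgraph is acyclic, and all its in-degrees and out-degrees are at most one. At most $b$ of its nodes have no outgoing edge, so it is a disjoint union of at most $b$ paths. Two nodes of layer $i$ on the same path are separated by a return edge, and so have different values of $\rho_i$. Consequently, every level set of $\rho_i$ has at most $b\le\alpha$ elements.

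\emph{Step 3: most pieces preserve the ranks.} For all $g\in A_i$ and all $x$,
\begin{equation}\label{eq:mono}
\rho_i(g(x))\le\rho_{i-1}(x).
\end{equation}
As $g_i$ is a bijection, the integer $R_i=\sum_x\rho_i(x)$ is nonincreasing in $i$. It lies in $[0,n(n-1)]$. Hence at least $M-n(n-1)-1\ge M-n^2$ indices satisfy both $i\ne i^*$ and $R_i=R_{i-1}$.

For such an index, summing \eqref{eq:mono} over $x$ shows that equality holds for every $x$ and every $g\in A_i=A(q_{i-1},q_i)$. So each $g\in A_i$ maps every level set of $\rho_{i-1}$ onto the level set of $\rho_i$ with the same value. If the nonempty level sets have sizes $n_1,n_2,\ldots\le\alpha$, then
\[
|A(q_{i-1},q_i)|\le\prod_jn_j!\le\prod_j(\alpha!)^{n_j/\alpha}=(\alpha!)^{n/\alpha},
\]
as claimed.\hfill$\square$

\end{document}
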